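# A Finite-Sample Valid and Asymptotically Efficient Test for the Cox Model with Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for Cox regression coefficients with interval-censored data are usually calibrated by large-sample approximations, and they can reject too often in small trials. We construct a test of likelihood ratio type, for all or some of the coefficients, whose type I error never exceeds the nominal level. The guarantee holds at every sample size, for every baseline distribution, and for every noninformative, fully recorded visit schedule, including schedules that depend on treatment. The test is computed by convex optimization.

We then consider independent and identically distributed subjects with a bounded number of visits, bounded covariates, a compact parameter set and an identifiability condition. In this setting the resulting confidence set is asymptotically no larger than the ellipsoid determined by the semiparametric information. This requires no smoothness of the baseline or of the visit distribution, and no minimum gap between visits. Under one further condition, implied by the customary assumptions, the test agrees with the efficient score test with probability tending to one. The results on power are asymptotic.

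## 1 Introduction

Tumor progression is detected at scheduled scans, so a cancer trial learns only between which two scans it took place. Many such trials enroll a few dozen patients, and the decision to develop a treatment further rests on a test of a hazard ratio. That test should keep its error rate at the actual sample size without wasting information.

For the Cox model, existing theory gives efficiency, but it controls the error rate only in the limit. Efficient estimators were developed by Huang (1996), Huang and Wellner (1997), Zhang et al. (2010) and Zeng et al. (2016). A chi-squared limit for the likelihood ratio was proved by Murphy and van der Vaart (1997) for current status data, and by Wu and Halabi (2026) for a spline sieve with two visits. These results assume a smooth baseline, a smooth visit distribution and, with several visits, a minimum gap between them. In the simulations of Wu and Halabi with 50 subjects, the nominal 5% likelihood ratio test rejected true hypotheses 6.7% to 7.4% of the time. One Wald test did so up to 24% of the time.

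The available finite-sample methods leave this gap open. Permutation tests address the hypothesis of no effect, and their exactness requires the same visit distribution in all arms; see Fay and Shih (2012) and Groeneboom (2012). Kim et al. (2021) treat a distribution function without covariates, and ter Schure et al. (2024) treat right-censored data. Maximizing a p-value over the nuisance parameter (Berger and Boos, 1994) would require optimizing a tail probability over monotone functions. The split likelihood ratio test of Wasserman et al. (2020) is valid and computable, but here its power against root-$n$ alternatives tends to zero (Section 4). Romano and Wolf (2000) showed that finite-sample validity and efficiency are compatible for the mean of a bounded variable. We know of no corresponding result for interval-censored regression.

In this paper we obtain both properties for the interval-censored Cox model, for global and local hypotheses. Validity needs only the model and noninformative, recorded visits. The efficiency bound needs the sampling, boundedness and identifiability conditions listed in the abstract.

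The main device is a weighted geometric mean of two kinds of likelihood ratio. The first detects a change in the coefficients, but has a second-order bias when the baseline is wrong. The second is a split likelihood ratio, which detects a wrong baseline. We give it an exponent slightly larger than $n^{-1/2}$. This is enough to absorb the bias and to make the optimization convex, yet small enough that its cost in power vanishes.

Several other ingredients are borrowed. Products of predictable bets are used as in Waudby-Smith and Ramdas (2024). Choosing the bets from the heat equation goes back to Shafer and Vovk (2001); for related uses in testing, see Koning and van Meer (2025) and Voráček and Orabona (2025). Removing bias with a rich regression basis follows Donald and Newey (1994), and the pilot fit uses a pseudolikelihood as in Sen and Banerjee (2007).

Section 2 constructs the test, and Section 3 states its properties. Section 4 explains why two simpler approaches fail, and Section 5 concludes. The proofs are in the Supplementary Material.

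## 2 Test Statistics and Their Computing

Subject $i$ has covariates $Z_i\in\mathbb R^K$ and visit times $V_i=(V_{i1},\dots,V_{iJ})$ in nondecreasing order. We observe these and the vector $N_i$ with entries $N_{ij}=1\{T_i>V_{ij}\}$. The setting of Wu and Halabi is $J=2$. As there, all visit times are recorded, including any after the event. A subject with fewer than $J$ visits repeats the last one.

We call $(V_i,Z_i)_{i\le n}$ the design. Given the design, the event times are independent and

$$
E N_{ij}=S_{ij}(\beta,\Lambda)=\exp\{-\Lambda(V_{ij})e^{\beta^\top Z_i}\}. \tag{1}
$$

Here $\beta$ belongs to a convex set $\mathcal B$, and $\Lambda$ is any nondecreasing function with values in $[0,\infty]$. The true values are $(\beta_0,\Lambda_0)$. We test a value $\theta$ of $\Pi\beta$, the first $d$ coordinates of $\beta$, at level $\alpha\in(0,1)$. The global test has $d=K$. Write $\theta_0=\Pi\beta_0$.

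For a vector $S$ with $1\ge S_1\ge\dots\ge S_J\ge0$ and for $\rho>0$, define

$$
\Sigma_{jk}=\min(S_j,S_k)-S_jS_k,\qquad D=\operatorname{diag}(S_j\log S_j),\qquad W_\rho=D(\Sigma+\rho\,\mathrm{Id})^{-1}D. \tag{2}
$$

Thus $\Sigma$ is the covariance matrix of $N$, and the diagonal of $D$ is the derivative of its mean with respect to the linear predictor.

The procedure uses positive integers $M,b,w$ with $n_1=Mb<n$, and numbers $0<\kappa<1/J$ and $0<\epsilon<\alpha/2$. Divide the subjects by index into a pilot group $A_0$ and groups $A_1,\dots,A_M$ of size $b$. Let $A=A_1\cup\dots\cup A_M$.

**Pilot fit.** Put $q(N;S)=S^N(1-S)^{1-N}$. For a set $A'$ of subjects, let

$$
\mathcal L_{A'}(\beta,\Lambda)=\sum_{i\in A'}\sum_{j=1}^J\log q\{N_{ij};S_{ij}(\beta,\Lambda)\}.
$$

Let $(\hat\beta,\tilde\Lambda)$ maximize $\mathcal L_{A_0}$. The maximum exists when $\mathcal B$ is compact. Otherwise any estimate computed from $A_0$ may be used.

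Sort all $Jn$ visit times, and take those with ranks $1,w+1,2w+1,\dots$ as cut points. The *bins* are the individual cut points and the open intervals between and after them. Let $[t]$ be the largest cut point not exceeding $t$. An open bin contains fewer than $w$ visits, so every function $f$ with total variation $\mathrm{TV}(f)$ satisfies

$$
\sum_{i,j}|f(V_{ij})-f([V_{ij}])|\le w\,\mathrm{TV}(f). \tag{3}
$$

Set $\hat\Lambda(t)=\tilde\Lambda([t])$ and $\hat S_i=S_i(\hat\beta,\hat\Lambda)$. Let $\hat\Sigma_i,\hat D_i,\hat W_i$ be the matrices (2) at $\hat S_i$, with $\rho=\epsilon$.

**Weights.** For an $\mathbb R^K$-valued function $h$, let $h(V_i)$ be the $J\times K$ matrix with rows $h(V_{ij})^\top$. In each group $A_m$, $m\ge1$, choose $h$ constant on bins to minimize $\sum_{i\in A_m}\operatorname{tr}(R_i^\top\hat W_iR_i)$, where $R_i=\mathbf 1Z_i^\top-h(V_i)$. With these residuals define, for $i\in A_m$,

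$$
\hat I_m=\frac1b\sum_{i\in A_m}R_i^\top\hat W_iR_i,\qquad F_i=R_i^\top\hat D_i(\hat\Sigma_i+\epsilon\,\mathrm{Id})^{-1},\qquad a_i=\Pi\hat I_m^{-1}F_i. \tag{4}
$$

If some $\hat I_m$ has an eigenvalue below $\epsilon$, the test does not reject. Otherwise put

$$
\Omega_m=\frac1b\sum_{i\in A_m}a_i\hat\Sigma_ia_i^\top,\qquad \bar\Omega=\frac1M\sum_m\Omega_m,\qquad C_m=\frac1M\bar\Omega^{-1/2}\Omega_m\bar\Omega^{-1/2}.
$$

Lemma 1 shows that $\bar\Omega$ is invertible. Note that $\sum_mC_m=\mathrm{Id}$. The standardized group scores and their partial sums are

$$
Y_m(\theta)=(n_1\bar\Omega)^{-1/2}\Big\{\sum_{i\in A_m}a_i(N_i-\hat S_i)-b(\theta-\Pi\hat\beta)\Big\},\qquad X_m(\theta)=\sum_{l\le m}Y_l(\theta).
$$

In particular,

$$
X_M(\theta)=\sqrt{n_1}\,\bar\Omega^{-1/2}(\bar\theta-\theta),\qquad \bar\theta=\Pi\hat\beta+\frac1{n_1}\sum_{i\in A}a_i(N_i-\hat S_i). \tag{5}
$$

**The statistic.** A *stake* $\lambda_m\in\mathbb R^d$ may depend on $\theta$, the design and the outcomes in $A_0,\dots,A_{m-1}$. For $i\in A_m$, let $\gamma_i$ be the vector $a_i^\top(n_1\bar\Omega)^{-1/2}\lambda_m$ with each entry truncated to $[-\kappa/2,\kappa/2]$. Put $\check S_{ij}=(n\hat S_{ij}+1)/(n+2)$ and $\hat{\mathcal L}=\sum_{i\in A}\sum_j\log q(N_{ij};\check S_{ij})$. Define

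$$
\begin{aligned}
lr(\beta,\Lambda)={}&(1-J\kappa)\sum_{i\in A}\Big[\log\{1+\gamma_i^\top(N_i-\hat S_i)\}-\gamma_i^\top\{S_i(\beta,\Lambda)-\hat S_i\}\Big]\\
&+\kappa\{\hat{\mathcal L}-\mathcal L_A(\beta,\Lambda)\},
\end{aligned} \tag{6}
$$

and let $lr(\theta)$ be its infimum over all $\Lambda$ and all $\beta\in\mathcal B$ with $\Pi\beta=\theta$. The factor $1+\gamma_i^\top(N_i-\hat S_i)$ exceeds $1/2$. It is the likelihood ratio of a tilted pilot distribution to the pilot distribution itself.

**Stakes and decision.** Let $\chi^2_{d,\alpha}$ be the upper $\alpha$ quantile of $\chi^2_d$, and let $G$ be standard normal in $\mathbb R^d$. Define

$$
u(x,\Gamma)=\epsilon+\Pr\{|x+\Gamma^{1/2}G|^2>(1+\epsilon)\chi^2_{d,\alpha-2\epsilon}\},\qquad \Gamma_m=\epsilon\,\mathrm{Id}+\sum_{l>m}C_l.
$$

Then $u(0,\Gamma_0)=\alpha-\epsilon$. The *adaptive stakes* are

$$
\lambda_m=\nabla_x\log u\{X_{m-1}(\theta),\Gamma_{m-1}\}.
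$$

We also use $2d$ *constant stakes*, equal to plus or minus a coordinate vector. Reject $\theta$ if either of the following holds:

- $lr(\theta)\ge\log\{1/(\alpha-\epsilon)\}$ for the adaptive stakes;
- $lr(\theta)\ge\log(2d/\epsilon)$ for one of the constant stakes.

Let $\mathcal C_n$ be the set of values $\theta\in\Pi\mathcal B$ that are not rejected.

## 3 Finite-Sample Level and Asymptotic Efficiency

The first theorem places no restriction on the design or on the baseline.

**Theorem 1.** *Assume model (1). For every design, every $\beta_0\in\mathcal B$, every $\Lambda_0$, and every $n$ and choice of constants allowed in Section 2, the following hold.*

*(a) $\Pr(\theta_0\notin\mathcal C_n\mid\text{design})\le\alpha$.*

*(b) The function (6) is jointly convex in $\beta$ and the values of $\log\Lambda$ at the visit times. Hence each $lr(\theta)$ is the value of a convex program.*

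For the global test, the program is separable with order constraints. It can therefore be solved by pooling adjacent violators (Best et al., 2000). Replacing $lr(\theta)$ by a numerical lower bound preserves the level.

To describe power, consider one subject at the true parameter. Put $S_0=1$, $S_{J+1}=0$ and $p_j=S_{j-1}-S_j$. Perturbing the linear predictor at visit $j$ by $y_j$ changes $p_j$ at the rate

$$
\Delta_j(y)=D_{j-1}y_{j-1}-D_jy_j,\qquad D_j=S_j\log S_j,
$$

where $D_0=D_{J+1}=0$. The corresponding score $\dot l[y]$ equals $\Delta_j(y)/p_j$ when the event falls in the $j$th interval. Its information is

$$
Q(y)=\sum_{j=1}^{J+1}\Delta_j(y)^2/p_j,
$$

with $0/0=0$ and $c/0=\infty$ for $c>0$. Define the matrix $I$ by

$$
c^\top Ic=\inf_h E\,Q\{c^\top Z\,\mathbf 1-h(V)\}, \tag{7}
$$

where $h$ ranges over bounded measurable real functions. Let $\Omega=\Pi I^{-1}\Pi^\top$.

Lemma 2 shows that the infimum is attained. The residual scores for the coordinate vectors $c$ form the efficient score $\tilde l$, and $E\tilde l\tilde l^\top=I$. Under the assumptions of Wu and Halabi, these are their efficient score and information. The efficient score statistic is

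$$
\mathcal T_n=\Big|\Omega^{-1/2}\Pi I^{-1}n^{-1/2}\sum_{i=1}^n\tilde l_i\Big|^2.
$$

We choose the constants as

$$
M\asymp n^{1/10},\quad b=\lfloor n/(M+1)\rfloor,\quad w\asymp n^{1/3},\quad \kappa\asymp n^{-9/20},\quad \epsilon\asymp1/\log n. \tag{8}
$$

**Theorem 2.** *Assume (8) and conditions C1–C3 of the Supplementary Material: independent and identically distributed subjects, bounded covariates, compact $\mathcal B$, and identifiability.*

*(a) For every $\eta>0$, with probability tending to one,*

$$
\mathcal C_n\subset\{\theta:\ n(\theta-\bar\theta)^\top\Omega^{-1}(\theta-\bar\theta)\le\chi^2_{d,\alpha}+\eta\}.
$$

*(b) For every $t\in\mathbb R^d$,*

$$
\liminf_n\Pr(\theta_0+t/\sqrt n\notin\mathcal C_n)\ge\Pr\{\chi^2_d(t^\top\Omega^{-1}t)>\chi^2_{d,\alpha}\},
$$

*where $\chi^2_d(\cdot)$ is noncentral chi-squared.*

*(c) Suppose also that functions of bounded variation suffice in (7), which is condition C4. Then*

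$$
\sqrt n(\bar\theta-\theta_0)=\Pi I^{-1}n^{-1/2}\sum_{i=1}^n\tilde l_i+o_P(1).
$$

*Moreover, the test of $\theta_0$ and the test $1\{\mathcal T_n>\chi^2_{d,\alpha}\}$ make the same decision with probability tending to one, under the null hypothesis and under contiguous alternatives.*

The proof of Theorem 1 in Wu and Halabi (2026) places their global statistic between two quantities of the form $\mathcal T_n+o_P(1)$. Under their assumptions and ours, the two tests therefore have the same limiting local power. In that regular setting our test also has the usual optimality properties of the efficient score test (Choi et al., 1996).

The choice of $\kappa$ can be understood as follows. At a candidate parameter whose Hellinger distance from the truth is $\mathcal H$, the first line of (6) has a bias of order $\sqrt n\,\mathcal H^2$, up to logarithms. The second line contributes a positive multiple of $\kappa n\mathcal H^2$, less $\kappa$ times the pilot's prediction loss. That loss is at most of order $n^{2/5}$, again up to logarithms. So $\kappa$ should lie between $n^{-1/2}$ and $n^{-2/5}$.

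The adaptive stakes then steer $e^{lr}$ toward $1/\alpha$ on the efficient rejection region and toward zero elsewhere. This removes the usual loss from Markov's inequality.

## 4 Comparison with Other Exact Approaches

The inequality in Theorem 1(a) cannot in general be made an equality, and an ordinary split likelihood ratio cannot give Theorem 2.

**Proposition 1.** *(a) Fix $\beta_0$ and a design whose $Jn$ visit times are positive and distinct. A possibly randomized test with rejection probability exactly $\alpha$ for all $\Lambda$ is identically $\alpha$.*

*(b) Assume C1. Suppose that, for every $k$, the null hypothesis contains a $k$-dimensional submodel through the truth that is differentiable in quadratic mean with nonsingular information. Let $L$ be the full likelihood of $n'\to\infty$ subjects, and let $\hat L\ge0$ satisfy $E\{\hat L/L(\beta_0,\Lambda_0)\}\le1$. Then the test that rejects when $\hat L/\sup_{H_0}L\ge1/\alpha$ has power tending to zero against contiguous alternatives.*

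Part (b) covers the split test with any pilot estimator. Its submodel assumption holds in the setting of Wu and Halabi, as is seen by adding $k$ smooth functions to $\Lambda_0$. The loss of power caused by nuisance parameters in finite dimensions was studied by Tse and Davison (2022).

## 5 Concluding Remarks

Under conditions C1–C3, a guarantee on type I error at every sample size is compatible with the semiparametric information bound in the interval-censored Cox model. One construction covers global and local hypotheses and treatment-dependent visits. It needs no estimate of the visit density and no smoothness of the least favorable direction.

The results have limits. The sequences in (8) were chosen to keep the proof simple, and the error terms decrease slowly. We expect the test to be conservative in small samples, and we have not studied its power numerically. It depends on the ordering of the subjects, which must not use their outcomes. It also requires the full visit schedule of each subject. Natural next steps are better tuning at a given sample size and an extension to schedules that end when the event is detected.

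## Supplementary Material

### Technical assumptions

Let $V_*$ be one of a subject's $J$ visit times, chosen uniformly at random.

**C1.** The subjects are independent copies of $(T,V,Z)$, whose law satisfies (1) and does not depend on $n$.

**C2.** $|Z|\le z_0$, and $\mathcal B$ is a compact convex set containing $\beta_0$.

**C3.** The matrix $E[\operatorname{Var}(Z\mid V_*)1\{0<\Lambda_0(V_*)<\infty\}]$ is nonsingular.

**C4.** The infimum in (7) is unchanged when $h$ is restricted to functions of bounded variation.

Suppose that visits are independent of covariates and that $0<\Lambda_0(V_*)<\infty$ with positive probability. Then C3 says that $\operatorname{Var}(Z)$ is nonsingular.

Condition C4 is used only for Theorem 2(c). It holds if $p_j$ is bounded away from zero whenever $2\le j\le J$ and $V_{j-1}<V_j$. Indeed, in that case $EQ\{h(V)\}\le C\,Eh(V_*)^2$, and step functions are dense in this $L_2$ space. In particular, separated visits and a hazard bounded above and below suffice.

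Throughout, $c$ and $C$ in bounds denote positive constants. We write $\tilde O(\cdot)$ for a nonrandom bound and $\tilde O_P(\cdot)$ for a bound in probability, each up to a fixed power of $\log n$. A superscript $0$ denotes evaluation at the truth. The $\sigma$-field $\mathcal G$ is generated by the design and the pilot outcomes.

### Convergence of the pilot estimator

Assume C1–C3 and (8). Put

$$
H^2(a,a')=(\sqrt a-\sqrt{a'})^2+(\sqrt{1-a}-\sqrt{1-a'})^2,\qquad \mathcal H^2(\beta,\Lambda)=\sum_jEH^2\{S_{1j}(\beta,\Lambda),S^0_{1j}\}.
$$

For a fixed set $A'$ of $k$ subjects, we show that, uniformly in $(\beta,\Lambda)$,

$$
\mathcal L_{A'}(\beta,\Lambda)-\mathcal L_{A'}(\beta_0,\Lambda_0)\le-ck\mathcal H^2+O_P(k^{1/3}), \tag{9}
$$

$$
\sum_{i\in A'}\sum_jH^2(S_{ij},S^0_{ij})\le4k\mathcal H^2+O_P(k^{1/3}), \tag{10}
$$

$$
|\beta-\beta_0|^2\le C\mathcal H^2. \tag{11}
$$

*Entropy.* As functions of the linear predictor $x=\log\Lambda(V_j)+\beta^\top Z$, both $\sqrt S$ and $\sqrt{1-S}$ have derivatives bounded by $Ce^{-|x|/2}$. They are therefore Lipschitz in $\beta$ and in the bounded monotone function

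$$
t\mapsto\int_{-\infty}^{\log\Lambda(t)}e^{-|x|/2}\,dx.
$$

Uniformly bounded monotone functions have $L_2$ bracketing entropy at most $C/\delta$ under any probability law (van der Vaart and Wellner, 1996, Theorem 2.7.5). The same bound follows for $\sqrt{S_j}$ and $\sqrt{1-S_j}$. Hence it also holds, in the Hellinger distance $\mathcal H_j$, for the densities $p=q(N_j;S_j)$.

*Proof of (9).* Fix $j$ and put $m_p=\log\{(p+p_0)/(2p_0)\}$. With the entropy bound above, Theorem 3.4.4 of the same book gives

$$
Em_p\le-c\mathcal H_j^2,\qquad E\sup_{\mathcal H_j\le\delta}\Big|\sum_{A'}(m_p-Em_p)\Big|\le C(\sqrt{k\delta}+1/\delta).
$$

Take $\delta=2^lk^{-1/3}$, multiply the supremum by $2^{-l}k^{-1/3}$, and sum over $l\ge0$. The sum $\Xi$ has bounded expectation. For every $p$,

$$
\sum_{A'}m_p\le-ck\mathcal H_j^2+\Xi(k^{1/3}+2k^{2/3}\mathcal H_j)\le-\tfrac c2k\mathcal H_j^2+O_P(k^{1/3}).
$$

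Now use $\log(p/p_0)\le2m_p$ and sum over $j$.

*Proof of (10).* Cover the differences of square roots by $\exp(Ck^{1/3})$ brackets of size $k^{-1/3}$. The envelope $g\le1$ of a bracket satisfies $Ee^{g^2}\le e^{2Eg^2}$. Hence

$$
\Pr\Big(\sum_{A'}g^2>2kEg^2+x\Big)\le e^{-x}.
$$

The norm of $g$ exceeds that of any member of its bracket by at most $k^{-1/3}$. A union bound gives (10).

*Proof of (11).* By C3, there is a $\delta>0$ such that

$$
B_\delta=E[\operatorname{Var}(Z\mid V_*)1\{\delta\le\Lambda_0(V_*)\le1/\delta\}]
$$

is nonsingular. On the event in this expression, with $f=\log\Lambda-\log\Lambda_0$,

$$
H(S,S^0)\ge c\min\{1,|(\beta-\beta_0)^\top Z+f(V_*)|\}.
$$

Truncating $f$ at $\pm z_0\operatorname{diam}\mathcal B$ makes the last absolute value bounded without increasing it. Thus $\mathcal H^2\ge c(\beta-\beta_0)^\top B_\delta(\beta-\beta_0)$, which proves (11).

*Consequences.* The pilot has order $n^{9/10}$ subjects. So (9) gives $\mathcal H^2(\hat\beta,\tilde\Lambda)=O_P(n^{-3/5})$.

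Let $c_0=z_0\sup_{\mathcal B}|\beta|$, and write

$$
s=\exp(-e^{-c_0}\Lambda),\qquad r_i=e^{\hat\beta^\top Z_i+c_0}\in[1,e^{2c_0}],\qquad S_{ij}(\hat\beta,\Lambda)=s(V_{ij})^{r_i}. \tag{12}
$$

Since $H^2(a,a')\le2|a-a'|$, inequality (3) shows that the summed $H^2$ distance between the fits using $\tilde\Lambda$ and $\hat\Lambda$ is $O(w)$. By (10) and (11),

$$
\sum_{i\in A}\sum_jH^2(\hat S_{ij},S^0_{ij})+n|\hat\beta-\beta_0|^2=O_P(n^{2/5}). \tag{13}
$$

The quantities $S,\Sigma,D$ are Lipschitz in $(\sqrt{S_j})_j$. The Cauchy–Schwarz inequality therefore gives

$$
\max_m\frac1b\sum_{i\in A_m}\big(|\hat S_i-S_i^0|+\|\hat\Sigma_i-\Sigma_i^0\|+\|\hat D_i-D_i^0\|\big)=O_P(n^{-1/4}). \tag{14}
$$

Finally, let $U_j=\sum_{i\in A}\log\{q(N_{ij};S^0_{ij})/q(N_{ij};\check S_{ij})\}$. Each ratio is at most $n+2$, and

$$
y\log y-y+1\le C(1+\log_+y)(\sqrt y-1)^2.
$$

Together with (13) and $|\check S_{ij}-\hat S_{ij}|\le1/n$, this gives $E(U_j\mid\mathcal G)=\tilde O_P(n^{2/5})$. The negative part of $U_j$ has conditional mean at most one, because $E(e^{-U_j}\mid\mathcal G)\le1$. Markov's inequality and (9) now give, uniformly in $(\beta,\Lambda)$,

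$$
\hat{\mathcal L}-\mathcal L_A(\beta,\Lambda)\ge cn\mathcal H^2-\tilde O_P(n^{2/5}). \tag{15}
$$

### Proof of Theorem 1

(a) Fix one rule for the stakes and condition on $\mathcal G$. Define

$$
E_0=\prod_{i\in A}\{1+\gamma_i^\top(N_i-\hat S_i)\}e^{-\gamma_i^\top(S_i^0-\hat S_i)},\qquad E_j=\prod_{i\in A}\frac{q(N_{ij};\check S_{ij})}{q(N_{ij};S^0_{ij})}\quad(1\le j\le J).
$$

Given the preceding subjects, a factor of $E_0$ has mean $(1+x)e^{-x}\le1$, where $x=\gamma_i^\top(S_i^0-\hat S_i)$. Each factor of $E_j$ also has conditional mean at most one. So all $J+1$ products have mean at most one.

The true parameter is feasible in the infimum defining $lr(\theta_0)$. Consequently,

$$
e^{lr(\theta_0)}\le E_0^{1-J\kappa}\prod_{j=1}^JE_j^\kappa\le(1-J\kappa)E_0+\kappa\sum_{j=1}^JE_j.
$$

Thus $Ee^{lr(\theta_0)}\le1$. By Markov's inequality, the rejection probability is at most $(\alpha-\epsilon)+2d\cdot\epsilon/(2d)=\alpha$.

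(b) Up to a constant, (6) is a sum of terms $-\gamma S-\kappa\log q(N;S)$ with $|\gamma|\le\kappa/2$. Here $S=e^{-t}$ and $t=e^x$, where $x$ is the linear predictor. The second derivatives with respect to $x$ are

$$
S''=t(t-1)e^{-t},\qquad(-\log S)''=t,\qquad\{-\log(1-S)\}''=te^{-t}\,\frac{t-1+e^{-t}}{(1-e^{-t})^2}.
$$

The last fraction is at least $t-1$. It is also at least $1/2$, because $-\log(1-y)\ge y+y^2/2$ with $y=1-e^{-t}$. Therefore

$$
|S''|\le2\{-\log q(N;S)\}''\qquad\text{for }N=0,1.
$$

Each term is thus convex in $x$, which is linear in $(\beta,\log\Lambda)$. The constraints are convex. The values $\Lambda=0$ and $\Lambda=\infty$ are obtained as limits and do not change the infimum. $\square$

### Proof of Theorem 2

We use Lemmas 1–4 below. By Lemma 2, the event that all $\hat I_m\succeq\epsilon\,\mathrm{Id}$ has probability tending to one. It belongs to $\mathcal G$, and we work on it. By Lemmas 1 and 2,

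$$
\|a_i\|=\tilde O(1),\qquad\|C_m\|=\tilde O(1/M),\qquad z_0^{-2}\mathrm{Id}\preceq\bar\Omega\preceq\{1+o_P(1)\}\Omega. \tag{16}
$$

Put

$$
\xi_m=(n_1\bar\Omega)^{-1/2}\sum_{i\in A_m}a_i(N_i-S^0_i),\qquad\mu=\sqrt{n_1}\,\bar\Omega^{-1/2}(\theta_0-\theta).
$$

Lemma 3(a), applied at the truth, gives

$$
Y_m(\theta)=\xi_m+e_m+\mu/M,\qquad\sum_m|e_m|=\tilde O_P(n^{-1/10}), \tag{17}
$$

where $e_m$ is $\mathcal G$-measurable and does not depend on $\theta$.

Given $\mathcal G$, the $\xi_m$ are independent sums of independent centered terms of size $\tilde O(n^{-1/2})$. By this and (14),

$$
E(|\xi_m|^4\mid\mathcal G)=\tilde O(M^{-2}),\qquad\sum_m\|\operatorname{Var}(\xi_m\mid\mathcal G)-C_m\|=\tilde O_P(n^{-1/4}). \tag{18}
$$

By Lyapunov's theorem, the conditional law of $\sum_m\xi_m$ converges in probability to the standard normal law.

Fix $\eta>0$. We claim that, with probability tending to one,

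$$
\text{every }\theta\in\Pi\mathcal B\text{ with }|X_M(\theta)|^2>\chi^2_{d,\alpha}+\eta\text{ is rejected.} \tag{19}
$$

First suppose that $|\mu|>\log n$. By (17), $X_M(\theta)=\mu+O_P(1)$ uniformly in $\theta$. So some coordinate of $X_M(\theta)$ has absolute value at least $(\log n)/(2\sqrt d)$. For the corresponding constant stake, Lemma 3(b) gives $lr(\theta)\ge c\log n$. This exceeds $\log(2d/\epsilon)$ for large $n$.

Now suppose that $|\mu|\le\log n$. The squared radius in the definition of $u$ tends to $\chi^2_{d,\alpha}$. For $\theta$ as in (19), it follows that

$$
u\{X_M(\theta),\epsilon\,\mathrm{Id}\}\ge1+\epsilon-\Pr(\sqrt\epsilon\,|G|\ge c_\eta)=1+\epsilon-o(\epsilon),
$$

where $c_\eta>0$. Since $\kappa=o(\epsilon)$, Lemmas 3(b) and 4 give, for the adaptive stakes,

$$
lr(\theta)\ge\log\{1/(\alpha-\epsilon)\}+\epsilon-o_P(\epsilon),
$$

uniformly over these $\theta$. This proves (19).

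Part (a) follows from (5), (16), (19) and $n_1/n\to1$.

For part (b), take $\theta=\theta_0+t/\sqrt n$. Then $\mu$ is bounded and $\mathcal G$-measurable, and $|\mu|^2\ge t^\top\Omega^{-1}t-o_P(1)$. Apply (19), the conditional central limit theorem, and the monotonicity of noncentral chi-squared tails. Then let $\eta\downarrow0$.

For part (c), (5) and (17) give

$$
\sqrt{n_1}(\bar\theta-\theta_0)=n_1^{-1/2}\sum_{i\in A}a_i(N_i-S_i^0)+o_P(1).
$$

By Lemma 2(c), the summands may be replaced by $\Pi I^{-1}\tilde l_i$. The $o(n)$ pilot subjects contribute $o_P(1)$, which proves the expansion.

Together with part (a), the expansion shows that

$$
\Pr(\mathcal T_n>\chi^2_{d,\alpha},\ \theta_0\in\mathcal C_n)\to0.
$$

Also, $\Pr(\mathcal T_n>\chi^2_{d,\alpha})\to\alpha$, whereas $\Pr(\theta_0\notin\mathcal C_n)\le\alpha$ by Theorem 1. Hence the opposite disagreement has probability tending to zero as well. Contiguity transfers both statements to the alternatives. $\square$

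### Lemma 1 and its proof

Write $Q_\rho(y)=y^\top W_\rho y$.

**Lemma 1.** *The following hold for every ordered vector $S$, and for every design with $|Z_i|\le z_0$.*

*(a) If $|z|\le L$, truncating the entries of $y$ to $[-L,L]$ does not increase $Q_\rho(z\mathbf 1-y)$.*

*(b) $Q_\rho\uparrow Q$ as $\rho\downarrow0$, and $Q(\mathbf 1)\le1$. If $Q(y)<\infty$, then $\operatorname{Cov}(N,\dot l[y])=Dy$.*

*(c) $\|F_i\|\le C/\epsilon$ and $\operatorname{tr}\hat I_m\le z_0^2$. For every $f$ constant on bins,*

$$
\sum_{A_m}F_i\hat D_if(V_i)=0,\qquad\sum_{A_m}F_i\hat D_i\mathbf 1Z_i^\top=b\hat I_m,\qquad\sum_{A_m}F_i\hat\Sigma_iF_i^\top\preceq b\hat I_m. \tag{20}
$$

*If $\hat I_m$ is invertible, then $z_0^{-2}\mathrm{Id}\preceq\Omega_m\preceq\Pi\hat I_m^{-1}\Pi^\top$.*

*Proof.* (a) By continuity, we may assume that all $p_j>0$. Then $\Sigma$ is a Brownian bridge covariance matrix. Its inverse $P$ is the matrix of the quadratic form

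$$
\sum_{j=1}^{J+1}(y_{j-1}-y_j)^2/p_j,\qquad y_0=y_{J+1}=0.
$$

The matrix $\mathrm{Id}+\rho P$ is strictly diagonally dominant with nonpositive off-diagonal entries. Its inverse $B$ therefore has nonnegative entries. Moreover,

$$
(\Sigma+\rho\,\mathrm{Id})^{-1}=BP=(\mathrm{Id}-B)/\rho,
$$

so $W_\rho$ has nonpositive off-diagonal entries.

Put $\varphi_j=-S_j\log S_j$. The function $-x\log x$ is concave and vanishes at 0 and 1, so $P\varphi\ge0$. Hence $W_\rho\mathbf 1=\operatorname{diag}(\varphi)BP\varphi\ge0$. It follows that

$$
Q_\rho(z\mathbf 1-y)=\sum_j(W_\rho\mathbf 1)_j(z-y_j)^2+\sum_{j<k}|(W_\rho)_{jk}|(y_j-y_k)^2
$$

has nonnegative coefficients. Truncation increases none of its terms.

(b) We have

$$
Q_\rho(y)=\sup_a\{2a^\top Dy-a^\top\Sigma a-\rho|a|^2\}.
$$

Let $g_j$ be the value of $a^\top N$ on the $j$th interval. Summation by parts gives $a^\top Dy=\sum_jg_j\Delta_j(y)$, and $\sum_j\Delta_j(y)=0$. This proves the covariance identity. It also shows that the limit as $\rho\downarrow0$ is

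$$
\sup_g\sum_j\{2g_j\Delta_j(y)-p_jg_j^2\}=Q(y).
$$

Finally, $\dot l[\mathbf 1]$ is the conditional expectation of $1-U$ given the interval containing $U$, where $U$ is standard exponential and the endpoints are $-\log S_j$. Its variance is at most one.

(c) The least squares criterion is strictly convex in the matrices $\hat D_iR_i$. These matrices therefore do not depend on which minimizer is chosen. By (a), there is a minimizer with entries in $[-z_0,z_0]$, which bounds $F_i$. Comparison with $h=0$ and (b) give $\operatorname{tr}\hat I_m\le z_0^2$.

The first identity in (20) consists of the normal equations, and the second follows from it. The third statement follows from

$$
F_i(\hat\Sigma_i+\epsilon\,\mathrm{Id})F_i^\top=R_i^\top\hat W_iR_i,
$$

and it gives the upper bound on $\Omega_m$.

By (b), $(a^\top\hat D_i\mathbf 1)^2\le a^\top\hat\Sigma_ia$ for every $a$. So for a unit vector $c\in\mathbb R^d$,

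$$
1=\frac1b\sum_{A_m}(c^\top a_i\hat D_i\mathbf 1)(Z_i^\top\Pi^\top c)\le z_0(c^\top\Omega_mc)^{1/2}.\qquad\square
$$

### Lemma 2 and its proof

**Lemma 2.** *Assume C1–C3 and (8).*

*(a) The infimum in (7) is attained, and $I$ is positive definite.*

*(b) $\hat I_m\succeq\{1-o_P(1)\}I$, uniformly in $m$.*

*(c) Under C4 as well,*

$$
\frac1{n_1}\sum_{i\in A}E\big\{|a_i(N_i-S_i^0)-\Pi I^{-1}\tilde l_i|^2\mid\mathcal G\big\}=o_P(1).
$$

*Proof.* (a) Define $I_\rho$ by (7) with $Q_\rho$ in place of $Q$. These matrices increase as $\rho\downarrow0$ and are bounded above by $I$.

Fix $c$ and take minimizers $h_\rho$ with error at most $\rho$. By Lemma 1(a), we may assume that $|h_\rho|\le z_0|c|$. Along a subsequence, they converge weakly in $L_2$ of the law of $V_*$ to a bounded function $h$.

For fixed $\rho'>0$, the criterion built from $Q_{\rho'}$ is convex and continuous, hence weakly lower semicontinuous. Therefore

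$$
EQ_{\rho'}\{c^\top Z\mathbf 1-h(V)\}\le\lim_{\rho\downarrow0}c^\top I_\rho c.
$$

Let $\rho'\downarrow0$. Monotone convergence shows that $h$ attains (7) and that $I_\rho\uparrow I$. Since $Q_1(y)\ge|Dy|^2/(J+1)$, the matrix $I_1$ dominates a positive multiple of $B_\delta$. Thus $I$ is positive definite.

(b) Fix $\rho>0$. For large $n$ we have $\epsilon\le\rho$. By monotonicity in $\rho$, boundedness of $R_i$, and (14),

$$
\hat I_m\succeq\frac1b\sum_{A_m}R_i^\top W_\rho(S_i^0)R_i-o_P(1)\,\mathrm{Id}
$$

uniformly in $m$.

The fitted $h$ belongs to the class of step functions with $O(n^{2/3})$ pieces and entries bounded by $z_0$. On any $Jb$ time points, this class has a uniform $1/n$-net with log cardinality $\tilde O(n^{2/3})$. The summands are bounded and Lipschitz in $h(V_i)$.

By symmetrization and the maximal inequality for a finite class, the expected largest deviation of the average from its mean is

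$$
\tilde O\{(n^{2/3}/b)^{1/2}\}=\tilde O(n^{-7/60}).
$$

The sum of these bounds over the $M$ groups tends to zero. For each fixed $h$, the mean dominates $I_\rho$. Letting $\rho\downarrow0$ proves (b).

(c) Fix $\delta>0$. By C4, there is a vector function $h$ of bounded variation, with $EQ\{h_k(V)\}<\infty$ for each $k$, whose residual score

$$
l^h=(\dot l[Z_k\mathbf 1-h_k(V)])_{k\le K}
$$

satisfies $E|l^h|^2\le\operatorname{tr}I+\delta$. By the projection property of $\tilde l$, we have $E|l^h-\tilde l|^2\le\delta$.

Put $\psi_i=F_i(N_i-S_i^0)$ and $\bar I=M^{-1}\sum_m\hat I_m$. By (14) and (20), the average conditional variance of $\psi_i$ is at most $\bar I+o_P(1)$. By Lemma 1(b), its average conditional covariance with $l_i^h$ is

$$
\frac1{n_1}\sum_{i\in A}F_iD_i^0\{\mathbf 1Z_i^\top-h(V_i)\}=\bar I+o_P(1).
$$

For the last equality, replace $D_i^0$ by $\hat D_i$ using (14), replace $h$ by $h([\cdot])$ using (3), and apply (20). Consequently,

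$$
0\le\frac1{n_1}\sum_{i\in A}E(|\psi_i-l_i^h|^2\mid\mathcal G)\le\operatorname{tr}(I-\bar I)+\delta+o_P(1).
$$

Since $\delta$ is arbitrary, this and (b) imply

$$
\frac1M\sum_m\|\hat I_m-I\|=o_P(1),\qquad\frac1{n_1}\sum_{i\in A}E(|\psi_i-\tilde l_i|^2\mid\mathcal G)=o_P(1).
$$

The inverses $\hat I_m^{-1}$ and the group averages of $E(|\psi_i|^2\mid\mathcal G)$ are bounded in probability, uniformly in $m$. The claim follows from

$$
\hat I_m^{-1}\psi_i-I^{-1}\tilde l_i=(\hat I_m^{-1}-I^{-1})\psi_i+I^{-1}(\psi_i-\tilde l_i).\qquad\square
$$

### Lemma 3 and its proof

**Lemma 3.** *Assume C1–C3 and (8), and work on the event that all $\hat I_m\succeq\epsilon\,\mathrm{Id}$.*

*(a) Uniformly in $(\beta,\Lambda)$,*

$$
\sum_m\Big|\sum_{i\in A_m}a_i\{S_i(\beta,\Lambda)-\hat S_i\}-b\Pi(\beta-\hat\beta)\Big|\le\tilde O(n)\mathcal H^2(\beta,\Lambda)+\tilde O_P(n^{2/5}).
$$

*(b) Uniformly in $\theta\in\Pi\mathcal B$, for both the adaptive and the constant stakes,*

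$$
lr(\theta)\ge(1-J\kappa)\sum_m\big\{\lambda_m^\top Y_m(\theta)-\tfrac12\lambda_m^\top C_m\lambda_m\big\}-\tilde O_P(n^{-1/20}).
$$

*Proof.* (a) For $1\le r\le e^{2c_0}$ and $y\ge0$,

$$
0\le y^r-1-r(y-1)\le C(y^{r/2}-1)^2.
$$

For $y\le4$, the middle expression is at most $C(y-1)^2$, and $|y^{r/2}-1|\ge|y-1|/3$. For $y\ge4$, it is at most $y^r\le4(y^{r/2}-1)^2$. By homogeneity, for all $s,\hat s\in[0,1]$,

$$
|s^r-\hat s^r-r\hat s^{r-1}(s-\hat s)|\le C(s^{r/2}-\hat s^{r/2})^2. \tag{21}
$$

Use the notation (12), with $\hat s$ corresponding to $\hat\Lambda$. Put $S'_{ij}=S_{ij}(\hat\beta,\Lambda)$. Taylor expansion in $\beta$ gives

$$
S_{ij}-S'_{ij}=S'_{ij}\log S'_{ij}\,Z_i^\top(\beta-\hat\beta)+O(|\beta-\hat\beta|^2).
$$

Also $|\sqrt{S_{ij}}-\sqrt{S'_{ij}}|\le C|\beta-\hat\beta|$, and $S\log S$ is Lipschitz in $\sqrt S$. Combining these facts with (21), we obtain

$$
S_{ij}-\hat S_{ij}=\hat D_{ij}Z_i^\top(\beta-\hat\beta)+\omega_{ij}(s-\hat s)(V_{ij})+O\{H^2(S_{ij},\hat S_{ij})+|\beta-\hat\beta|^2\}. \tag{22}
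$$

Here $\hat D_{ij}$ is the $j$th diagonal entry of $\hat D_i$, and $\omega_{ij}=r_i\hat s(V_{ij})^{r_i-1}$ is bounded.

Multiply (22) by the $j$th column $a_{ij}$ of $a_i$, and sum over $i\in A_m$ and $j$. By (20), the first term gives exactly $b\Pi(\beta-\hat\beta)$.

For the second term, we show that $\sum a_{ij}\omega_{ij}=0$ over the visits of $A_m$ in any one bin. On that bin, $\hat s$ has a constant value $y$.

- If $0<y<1$, then $\hat D_{ij}=\omega_{ij}\,y\log y$, and the assertion follows from (20).
- If $y\in\{0,1\}$, then the $j$th rows and columns of $\hat D_i$ and $\hat\Sigma_i$ vanish. Hence $a_{ij}=0$.

We may therefore replace $s-\hat s$ by $s-s([\cdot])$. By (3) and (16), the absolute contributions of the second term total $\tilde O(w)$.

The remainders in (22) are bounded by (10), (11) and (13). This proves (a).

(b) Differentiating the normal density gives $|\nabla_xu|\le C\epsilon^{-1/2}$ when $\Gamma\succeq\epsilon\,\mathrm{Id}$. Since $u\ge\epsilon$, all stakes are $\tilde O(1)$. Thus the untruncated $\gamma_i$ are $\tilde O(n^{-1/2})=o(\kappa)$, and there is no truncation for large $n$.

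By (14) and a conditional variance bound in each group,

$$
\sum_m\Big\|\frac1{n_1}\sum_{A_m}a_i\{(N_i-\hat S_i)(N_i-\hat S_i)^\top-\hat\Sigma_i\}a_i^\top\Big\|=\tilde O_P(n^{-1/4}+b^{-1/2}).
$$

This expression involves neither $\theta$ nor the stakes. Expanding the logarithm therefore gives, uniformly,

$$
\sum_{i\in A}\log\{1+\gamma_i^\top(N_i-\hat S_i)\}=\sum_{i\in A}\gamma_i^\top(N_i-\hat S_i)-\tfrac12\sum_m\lambda_m^\top C_m\lambda_m+\tilde O_P(n^{-1/4}).
$$

Insert this, part (a) and (15) into (6). Whenever $\Pi\beta=\theta$,

$$
\begin{aligned}
lr(\beta,\Lambda)\ge{}&(1-J\kappa)\sum_m\big\{\lambda_m^\top Y_m(\theta)-\tfrac12\lambda_m^\top C_m\lambda_m\big\}\\
&+\{c\kappa-\tilde O(n^{-1/2})\}\,n\mathcal H^2-\tilde O_P(\kappa n^{2/5}+n^{-1/10}).
\end{aligned}
$$

By (8), the coefficient of $n\mathcal H^2$ is positive for large $n$, and $\kappa n^{2/5}\asymp n^{-1/20}$. Taking the infimum proves (b). $\square$

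### Lemma 4 and its proof

**Lemma 4.** *In the setting of Lemma 3, let $\mu$ be as in (17). Uniformly over $|\mu|\le\log n$, the adaptive stakes satisfy*

$$
\sum_m\big\{\lambda_m^\top Y_m-\tfrac12\lambda_m^\top C_m\lambda_m\big\}=\log\frac{u(X_M,\epsilon\,\mathrm{Id})}{\alpha-\epsilon}+o_P(\epsilon).
$$

*Proof.* Put $v=\log u$. By the heat equation, its derivative with respect to $\Gamma$ in a symmetric direction $B$ is

$$
\tfrac12\operatorname{tr}(B\nabla_x^2v)+\tfrac12(\nabla_xv)^\top B\,\nabla_xv.
$$

On $\Gamma\succeq\epsilon\,\mathrm{Id}$, the $x$-derivatives of $u$ of order $k$ are bounded by $C_k\epsilon^{-k/2}$. Hence all derivatives of $v$ in $(x,\Gamma)$ up to order three are $\tilde O(1)$.

Let $G_m=\nabla_x^2v(X_{m-1},\Gamma_{m-1})$. Taylor's formula gives

$$
\begin{aligned}
v(X_m,\Gamma_m)-v(X_{m-1},\Gamma_{m-1})={}&\lambda_m^\top Y_m-\tfrac12\lambda_m^\top C_m\lambda_m+\tfrac12\operatorname{tr}\{G_m(Y_mY_m^\top-C_m)\}\\
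&+\tilde O(1)\big(|Y_m|^3+\|C_m\||Y_m|+\|C_m\|^2\big).
\end{aligned}
$$

Sum over $m$. The left side telescopes to the logarithm in the statement.

By (17), $\sum_m|Y_m-\xi_m|^2=\tilde O_P(1/M)$ uniformly over $|\mu|\le\log n$. Together with (16) and (18), this shows that the Taylor remainders total $\tilde O_P(M^{-1/2})$. Replacing $Y_mY_m^\top$ by $\xi_m\xi_m^\top$ costs the same order. Replacing $C_m$ in the trace by $\operatorname{Var}(\xi_m\mid\mathcal G)$ costs $\tilde O_P(n^{-1/4})$.

It remains to bound

$$
\mathcal M(\mu)=\sum_m\operatorname{tr}\big[G_m(\mu)\{\xi_m\xi_m^\top-\operatorname{Var}(\xi_m\mid\mathcal G)\}\big].
$$

For fixed $\mu$, the matrix $G_m(\mu)$ is determined by $\mathcal G$ and the earlier groups. So $\mathcal M(\mu)$ is a martingale sum, with conditional variance $\tilde O(1/M)$ by (18). As a function of $\mu$, it is Lipschitz with constant $\tilde O_P(1)$.

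Cover the ball $|\mu|\le\log n$ by a net of mesh $M^{-1/(4d)}$ with $\tilde O(M^{1/4})$ points. The maximum of $|\mathcal M|$ on the net is $\tilde O_P(M^{-3/8})$. The error off the net is $\tilde O_P(M^{-1/(4d)})$.

All these errors decrease as powers of $n$, so they are $o_P(\epsilon)$. $\square$

### Proof of Proposition 1

(a) The rejection probability is a polynomial in the $Jn$ numbers $S_{ij}$. Because the visit times are distinct, these numbers range over a set with nonempty interior as $\Lambda$ varies. The polynomial is therefore constant. Evaluating it at $S_{ij}=N_{ij}$ shows that the test equals $\alpha$ at every outcome.

(b) Under the null hypothesis, $\hat L/L(\beta_0,\Lambda_0)=O_P(1)$. Apply local asymptotic normality in a $k$-dimensional submodel, on increasingly dense finite sets of local parameters. For every $x$, this gives

$$
\liminf_n\Pr\Big\{\log\frac{\sup_{H_0}L}{L(\beta_0,\Lambda_0)}>x\Big\}\ge\Pr(\chi^2_k/2>x).
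$$

The right side tends to one as $k\to\infty$. Hence $\hat L/\sup_{H_0}L\to0$ in probability under the null hypothesis, and therefore under contiguous alternatives. $\square$
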